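\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\introname}{}
\newtheorem*{introinner}{\introname}
\newenvironment{introtheorem}[1]{\renewcommand{\introname}{#1}\begin{introinner}}{\end{introinner}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Classifying Correlated Equilibrium Polytopes of Generic $(2\times n)$-Games}
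\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the correlated equilibrium polytopes of nondegenerate, and in particular of generic, $(2\times n)$-games for every $n$. Apart from the point, the combinatorial types are in bijection with the black and white bracelets that have at most $n+1$ beads and an odd number $\nu\geq 3$ of black beads. The black beads correspond to the Nash equilibria. We deduce the $f$-vector of every type and an exact formula for the number of types, which is asymptotic to $2^n/n$. Finally, we prove that for any other fixed $d_1,\dots,d_h\geq 2$, generic $(d_1\times\dots\times d_h\times n)$-games have $n^{\Theta(n)}$ combinatorial types.
\end{abstract}

\maketitle

\section{Introduction}

In a Nash equilibrium \cite{Nas50}, the players of a finite game randomize independently. Aumann \cite{Aum74} relaxed this requirement by letting a mediator draw a joint strategy and tell each player only their own part of it. The distribution used by the mediator is a \emph{correlated equilibrium} if nobody gains by disobeying. Obedience is a system of linear inequalities, so the correlated equilibria of a game $G$ form a polytope $P_G$.

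A standard example is given by two drivers at a crossing, with a traffic light as the mediator. This game has three Nash equilibria: the first driver goes, the second driver goes, or both randomize. Its polytope is a bipyramid over a triangle, and the Nash equilibria are the three vertices that lie on four facets. We will see that this picture extends to all generic games in which one of two players has two strategies. The Nash equilibria can be recognized in the face lattice, and their relative position determines the whole lattice.

The polytopes of $(2\times 2)$-games were described by Calv\'o-Armengol \cite{CA03}. Brandenburg, Hollering and Portakal began the systematic study of the combinatorial types of $P_G$. They proved by computer that the polytope of a generic $(2\times3)$-game is a point, a bipyramid over a triangle, or a $5$-dimensional polytope of one particular type \cite[Theorem 5.9]{BHP22}. Random sampling gave them three types of maximal dimension for $(2\times 4)$-games and four for $(2\times5)$-games \cite[Table 1]{BHP22}. They also conjectured that the lower-dimensional types of generic $(2\times n)$-games come from smaller games. Draisma, Hoyer and Portakal \cite{DHP26} proved this conjecture for games of all formats: for generic $G$, the polytope $P_G$ is affinely isomorphic to a polytope of maximal dimension belonging to a subgame. Their theorem reduces the classification to the types of maximal dimension, but does not determine these types. We are not aware of an earlier classification for any $n\geq4$.

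In this article we give the classification for all $n$, without computer calculations. It holds for all nondegenerate games (Definition \ref{def:nondegenerate}), which include the generic ones. Call a strategy of the second player \emph{active} if it is a best response to some mixed strategy of the first. A \emph{bracelet} is a word of black and white beads, considered up to rotation and reversal. From the signs of the payoff differences of the first player we read off a bracelet $\B_G$ (Construction \ref{con:bracelet}). If there are $m$ active strategies, then $\B_G$ has $m+1$ beads, with one black bead for each Nash equilibrium.

\begin{introtheorem}{Theorem \ref{thm:classification}}
Let $G$ be a nondegenerate $(2\times n)$-game with $m$ active strategies. If $G$ has a unique Nash equilibrium, then $P_G$ is a point. Otherwise $P_G$ has dimension $2m-1$ and $2m+2$ facets, and its combinatorial type determines and is determined by $\B_G$. Every bracelet with at most $n+1$ beads and an odd number $\nu\geq3$ of black beads occurs for a generic $(2\times n)$-game.
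\end{introtheorem}

It follows that for $n\geq 2$, generic $(2\times n)$-games have exactly
\[
\tau(n)=\frac{1}{4(n+1)}\sum_{\substack{e\mid n+1\\ e\text{ odd}}}\varphi(e)\,2^{(n+1)/e}+2^{\lfloor n/2\rfloor-1}-1
\]
combinatorial types of maximal dimension, where $\varphi$ is Euler's function (Corollary \ref{cor:count}). The sequence begins with $1,1,3,4,8,11,22$, so the samples of \cite{BHP22} contain all types for $n=4,5$. We also compute the $f$-vector of each type (Theorem \ref{thm:fvector}). Among the types of dimension $2m-1$ we find the smallest number of vertices exactly, and the largest up to an error $O(m)$ (Corollary \ref{cor:vertices}).

Our second main result shows that, when the number of strategies of one player grows, $(2\times n)$-games are the only family with merely exponentially many types.

\begin{introtheorem}{Theorem \ref{thm:larger}}
Fix $h\geq1$ and $d_1,\dots,d_h\geq2$ with $(d_1,\dots,d_h)\neq(2)$. As $n\to\infty$, generic $(d_1\times\dots\times d_h\times n)$-games have at least $n^{n/2}2^{-O(n)}$ combinatorial types of maximal dimension. All games of this format together have at most $n^{O(n)}$ types.
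\end{introtheorem}

The tools we use are classical. Ordering the strategies of a $(2\times n)$-game along an upper envelope is the usual way to find its Nash equilibria \cite{vS02}. The main observation here is that the same order turns $P_G$ into a $d$-polytope with at most $d+3$ facets and a very special Gale diagram. Perles used planar Gale diagrams to classify the duals of polytopes with $d+3$ facets and to count the simplicial ones \cite[Section 6.3]{Gru03}; see also \cite{Fus06}. Our classification and count follow his method. The proof of Theorem \ref{thm:larger} adapts the counting arguments for point configurations and polytopes of Goodman and Pollack \cite{GP86} and Alon \cite{Alo86}.

\subsection*{Overview}
Section \ref{sec:cone} fixes the notation for games and Gale diagrams. In Section \ref{sec:diagram} we construct the bracelet and the Gale diagram of a $(2\times n)$-game. We classify and count the combinatorial types in Section \ref{sec:types}, and compute their face numbers in Section \ref{sec:faces}. Section \ref{sec:larger} treats the other formats.

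\section{The Correlated Equilibrium Cone}\label{sec:cone}

Consider a $(d_1\times\dots\times d_h\times n)$-game $G$, and let $\Omega=[d_1]\times\dots\times[d_h]$ be the set of joint strategies of the first $h$ players. We write $X^{(i)}_{\omega,j}$ for the payoff of player $i$ at $(\omega,j)\in\Omega\times[n]$. We split a tensor $p\in\R^{\Omega\times[n]}$ into \emph{slices} $p_1,\dots,p_n\in\R^\Omega$, and denote the slices of the payoff tensor of the last player by $b_1,\dots,b_n$. The \emph{best response cone} of the strategy $j$ is
\[
K_j=\{w\in\R^\Omega_{\geq0}\mid \langle b_j-b_l,w\rangle\geq0\text{ for all }l\in[n]\}.
\]
The other players have $R=\sum_{i=1}^h d_i(d_i-1)$ incentive constraints, indexed by the triples $(i,\alpha,\beta)$ with $i\in[h]$ and distinct $\alpha,\beta\in[d_i]$. Let $\omega[i\to\beta]$ arise from $\omega$ by replacing its $i$th entry with $\beta$, and define $\Lambda_j\colon\R^\Omega\to\R^R$ by
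\[
(\Lambda_jw)_{i,\alpha,\beta}=\sum_{\omega\,:\,\omega_i=\alpha}\left(X^{(i)}_{\omega,j}-X^{(i)}_{\omega[i\to\beta],j}\right)w_\omega .
\]

\begin{definition}
The \emph{correlated equilibrium cone} of $G$ is
\begin{equation}\label{eq:cone}
C_G=\Big\{p\in K_1\times\dots\times K_n \;\Big|\; \sum_{j=1}^n\Lambda_jp_j\geq0\Big\}.
\end{equation}
The \emph{correlated equilibrium polytope} $P_G$ consists of the points of $C_G$ with coordinate sum $1$. It has \emph{maximal dimension} if $C_G$ is full-dimensional.
\end{definition}

Let $A_G$ be the coefficient matrix of all nonnegativity and incentive constraints, so that $C_G=\{p\mid A_Gp\geq0\}$. As in \cite{BHP22,DHP26}, a game is \emph{generic} if every maximal minor of $A_G$ that is nonzero as a polynomial in the payoffs is nonzero at $G$. Generic games form a dense open set. The \emph{combinatorial type} of a polytope is the isomorphism class of its face lattice.

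We use Gale duality in the following form. For a finite family $g=(g_e)_{e\in E}$ of vectors in $\R^r$, let
\[
C(g)=\Big\{x\in\R^E_{\geq0}\;\Big|\;\sum_{e\in E}x_eg_e=0\Big\},\qquad Q(g)=\Big\{x\in C(g)\;\Big|\;\sum_{e\in E}x_e=1\Big\}.
\]
A subset of $E$ is a \emph{support} if it equals $\{e\mid x_e>0\}$ for some $x\in C(g)$. A minimal nonempty support is a \emph{positive circuit}. The rank of a subset of $E$ is the rank of the corresponding vectors.

\begin{lemma}\label{lem:gale}
The face lattice of $Q(g)$ is the poset of supports, and the supports are the unions of positive circuits. The face with support $S$ has dimension $|S|-\rank(S)-1$. A set of rank $r$ is a support if and only if its vectors positively span $\R^r$.
\end{lemma}

\begin{proof}
A face of $C(g)$ is obtained by setting coordinates to zero. It is therefore determined by the support $S$ of a point in its relative interior, and it spans the space of linear dependencies on $S$. The extreme rays correspond to the positive circuits, and they generate $C(g)$. Finally, a spanning set of vectors spans positively if and only if it has a dependency with all coefficients positive.
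\end{proof}

\section{\texorpdfstring{The Gale Diagram of a $(2\times n)$-Game}{The Gale Diagram of a (2 x n)-Game}}\label{sec:diagram}

Let $G$ be a $(2\times n)$-game. We write the mixed strategies of the first player as $w(t)=(t,1-t)$ with $t\in[0,1]$, and set
\[
a_k=X^{(1)}_{1k}-X^{(1)}_{2k},\qquad \ell_k(t)=tX^{(2)}_{1k}+(1-t)X^{(2)}_{2k}\qquad\text{for }k\in[n].
\]
Let $I_k\subseteq[0,1]$ be the possibly empty interval on which $\ell_k=\max_l\ell_l$. The strategy $k$ is \emph{active} if $I_k\neq\emptyset$. The cone $K_k$ is generated by the vectors $w(t)$ with $t\in I_k$, and \eqref{eq:cone} becomes
\begin{equation}\label{eq:cone2}
C_G=\Big\{p\in K_1\times\dots\times K_n\;\Big|\;\sum_ka_kp_{1k}\geq0,\ \ \sum_ka_kp_{2k}\leq0\Big\}.
\end{equation}
The next definition is the usual notion of nondegeneracy for bimatrix games \cite{vS02}, spelled out for this format.

\begin{definition}\label{def:nondegenerate}
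A $(2\times n)$-game is \emph{nondegenerate} if all $a_k$ are nonzero, each of $0$ and $1$ lies in $I_k$ for exactly one $k$, and every $t\in(0,1)$ lies in $I_k$ for at most two $k$.
\end{definition}

Generic games are nondegenerate. Indeed, $A_G$ contains an identity matrix, so every minor of the incentive constraints is a maximal minor of $A_G$ up to sign. These minors include $a_k$ and $X^{(2)}_{ik}-X^{(2)}_{il}$. They also include $\det(b_k-b_l,\,b_k-b_{l'})$, which vanishes if the graphs of $\ell_k,\ell_l,\ell_{l'}$ have a common point.

For the rest of this section, let $G$ be nondegenerate. Let $0=t_0<t_1<\dots<t_m=1$ be the endpoints of the linear pieces of $\max_l\ell_l$, and choose for each piece a strategy that defines it. Every nonempty $I_k$ contains one of the points $t_i$. By nondegeneracy, the chosen strategies are the only best responses at these points. Hence there are exactly $m$ active strategies, and we can relabel so that
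\[
I_k=[t_{k-1},t_k]\ \text{ for }1\leq k\leq m,\qquad I_k=\emptyset\ \text{ for }k>m.
\]
We write $w_k=w(t_k)$ and $L=m+1$.

\begin{construction}[The bracelet of a game]\label{con:bracelet}
The \emph{sign word} $(\eps_0,\dots,\eps_{L})$ of $G$ is given by
\[
\eps_0=+1,\qquad \eps_k=\sgn(a_k)\ \text{ for }1\leq k\leq m,\qquad \eps_{L}=-1.
\]
A \emph{position} $k\in\{0,\dots,m\}$ is \emph{black} if $\eps_k\neq\eps_{k+1}$, and \emph{white} otherwise. The bracelet $\B_G$ is the resulting word of $L$ colors, up to rotation and reversal. Since $\eps_0\neq\eps_L$, it has an odd number of black beads.

At each position we place two vectors in the plane. Let $E=\{0,\dots,m\}\times\{0,1\}$ and
\[
g_{k,0}=\eps_kw_k,\qquad g_{k,1}=\eps_{k+1}w_k .
\]
We say that the element $(k,s)\in E$ has position $k$ and \emph{sign} $\eps_{k+s}$.
\end{construction}

\begin{proposition}\label{prop:model}
Let $G$ be a nondegenerate $(2\times n)$-game. Then $C_G$ is linearly isomorphic to $C(g)$. The positive circuits of $g$ are
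\begin{itemize}
\item the \emph{black pairs} $\{(k,0),(k,1)\}$, where $k$ is a black position,
\item the triples of elements at positions $i<j<k$ with signs $(+,-,+)$ or $(-,+,-)$.
\end{itemize}
The Nash equilibria of $G$ are the vertices of $P_G$ that correspond to the black pairs.
\end{proposition}

\begin{proof}
Let $p\in C_G$. Then $p_k=0$ for $k>m$. For $1\leq k\leq m$ there is a unique expression
\begin{equation}\label{eq:coordinates}
|a_k|\,p_k=x_{k-1,1}\,w_{k-1}+x_{k,0}\,w_k ,
\end{equation}
and its coefficients are nonnegative. The two remaining coordinates are the slacks in \eqref{eq:cone2}, namely $x_{0,0}=-\sum_ka_kp_{2k}$ and $x_{m,1}=\sum_ka_kp_{1k}$. Since $g_{0,0}=(0,1)$ and $g_{m,1}=(-1,0)$, we obtain
\[
\sum_{e\in E}x_eg_e=\sum_{k=1}^ma_kp_k+(-x_{m,1},\,x_{0,0})=0 .
\]
Conversely, for $x\in C(g)$ the equations \eqref{eq:coordinates} define slices $p_k\in K_k$, and the last display shows that their slacks are $x_{0,0}$ and $x_{m,1}$. This gives the isomorphism.

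A positive circuit of nonzero vectors in the plane consists of two opposite vectors, or of three pairwise independent vectors with a positive dependency. Vectors at different positions are independent, so the circuits of the first kind are the black pairs. For $i<j<k$, the vector $w_j$ is a positive combination of $w_i$ and $w_k$. This gives the circuits of the second kind.

Consider a Nash equilibrium in which the first player plays $w(t)$ and the second plays $y$. If $0<t<1$, the equilibrium conditions say that $y$ is supported on $\{k\mid t\in I_k\}$ and that $\sum_ka_ky_k=0$. There is such a $y$ exactly if $t=t_k$ for a black position $k$, and then $y$ is unique. If $t=0$, the second player plays strategy $1$ and the condition is $a_1<0$, which says that position $0$ is black. If $t=1$, the condition is $a_m>0$, which says that position $m$ is black. In each case the corresponding point $x$ is supported on the black pair at this position.
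\end{proof}

That Nash equilibria of nondegenerate bimatrix games are vertices of $P_G$ is known in every format, by results of Cripps \cite{Cri92} and of Evangelista and Raghavan \cite{ER96}.

\begin{example}[Traffic Lights]\label{ex:traffic}
In the version of \cite[Example 2.1]{BHP22}, the strategies are ``go'' and ``stop'', and we have $\ell_1(t)=1-100t$, $\ell_2(t)=0$, $a_1=-99$ and $a_2=1$. The sign word is $(+,-,+,-)$, so $\B_G={\bullet}{\bullet}{\bullet}$. The three black pairs are the Nash equilibria, and the two alternating triples are the apices of the bipyramid.
\end{example}

The positions $0$ and $m$ play a special role in the game, but not in the polytope. The following normalization makes this visible.

\begin{construction}[The diagram of a game]\label{con:diagram}
Let $u_k=(\cos\frac{\pi k}{L},\sin\frac{\pi k}{L})$, for $k\in\Z/2L$, be the vertices of a regular $2L$-gon. Replacing $w_0,\dots,w_m$ by $u_0,\dots,u_m$ in the definition of $g$ changes neither the ranks nor the positive circuits. We call the resulting family the \emph{diagram} of $G$.

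Extend the sign word by $\eps_{k+L}=-\eps_k$, and \emph{mark} the edge $[u_{k-1},u_k]$ if $\eps_k=+1$. Exactly one of any two opposite edges is marked. Since $u_{k+L}=-u_k$, we have $\eps_0u_0=\eps_Lu_L$, so the diagram consists of the vectors $\eps_ku_{k-1}$ and $\eps_ku_k$ for $1\leq k\leq L$. In other words, \emph{the diagram consists of the endpoints of the $L$ marked edges, counted with multiplicity}.
\end{construction}

\section{\texorpdfstring{Combinatorial Types of $(2\times n)$-Games}{Combinatorial Types of (2 x n)-Games}}\label{sec:types}

We now show that the bracelet is a complete invariant whenever $P_G$ is not a point. A vertex of a $d$-polytope is \emph{simple} if it lies on exactly $d$ facets.

\begin{theorem}\label{thm:classification}
Let $G$ be a nondegenerate $(2\times n)$-game with $m$ active strategies and $\nu$ Nash equilibria, so that $\nu$ is odd.
\begin{enumerate}
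\item If $\nu=1$, then $P_G$ is a point.
\item If $\nu\geq3$, then $P_G$ has dimension $2m-1$ and $2m+2$ facets. Its non-simple vertices are exactly the Nash equilibria.
\item Let $\nu\geq3$ and let $G'$ be a nondegenerate $(2\times n')$-game. Then $P_G$ and $P_{G'}$ have the same combinatorial type if and only if $\B_G=\B_{G'}$.
\end{enumerate}
Moreover, every bracelet with at most $n+1$ beads and an odd number, at least $3$, of black beads is the bracelet of a generic $(2\times n)$-game.
\end{theorem}

\begin{proof}
Let $g=(g_e)_{e\in E}$ denote the diagram of $G$. By Lemma \ref{lem:gale} and Proposition \ref{prop:model}, the face lattice of $P_G$ is the poset of supports of $g$, and there are $\nu$ black positions.

(1) If $\nu=1$, the sign word is $(+,\dots,+,-,\dots,-)$. There is no alternating triple, so $P_G$ has a single vertex.

(2) Any two black pairs together positively span $\R^2$. If $\nu\geq3$, then $E$ and all sets $E\setminus\{e\}$ contain two black pairs, and are therefore supports. Hence $\dim P_G=|E|-3=2m-1$, and the facets correspond to the $2m+2$ elements of $E$. The vertex with support $S$ lies on the $2m+2-|S|$ facets indexed by $E\setminus S$. It is thus simple for a triple, and not simple for a black pair.

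(3) Suppose that $\B_G=\B_{G'}$. The vertex $u_k$ lies on exactly one marked edge if and only if the position $k$ modulo $L$ is black. So the word of colors determines the marking up to exchanging marked and unmarked edges, and this exchange is the rotation by $\pi$. Rotating or reversing the word corresponds to a rotation or reflection of the $2L$-gon. The two diagrams are therefore congruent, and their posets of supports are isomorphic.

Conversely, suppose that the face lattices are isomorphic. By (1) and (2), the game $G'$ also has at least three Nash equilibria, and the bijection between the facets is a bijection $\psi\colon E\to E'$ that preserves positive circuits in both directions. In particular, $\psi$ maps the black pairs onto the black pairs. Call an element black or white according to its position, and write $\bar e$ for the partner of a black element $e$. For black elements $e_1,e_2$ at different positions and any $e\in E$,
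\begin{equation}\label{eq:sector}
g_e\in\R_{>0}\,g_{e_1}+\R_{>0}\,g_{e_2}\quad\Longleftrightarrow\quad\{\bar e_1,\bar e_2,e\}\text{ is a positive circuit}.
\end{equation}
Hence $\psi$ preserves the relation on the left.

The rays through the $2\nu$ black vectors cut the plane into $2\nu$ open sectors. Two black elements bound a sector if and only if they have different positions and their open cone contains no black vector. By \eqref{eq:sector}, the map $\psi$ induces a bijection between the sectors of the two diagrams. This bijection preserves adjacency, pairs of opposite sectors, and the number of white vectors in each sector. The $\nu$ pairs of opposite sectors correspond, in cyclic order, to the $\nu$ gaps between consecutive black beads. Each white bead in a gap contributes exactly two vectors to the corresponding pair of sectors. So the two bracelets have the same sequence of gap sizes up to rotation and reversal, which means that $\B_G=\B_{G'}$.

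For the last statement, take a word of $m+1$ colors with an odd number of black beads, where $2\leq m\leq n$. It comes from a unique sign word with $\eps_0=+1$, and this word has $\eps_{m+1}=-1$. For $k\leq m$, let $a_k=\eps_k$ and let $\ell_k$ be the affine function $t^2-(t-\frac{k}{m+1})^2$. For $k>m$, let $a_k=1$ and $\ell_k=-2$. This defines a nondegenerate game with the given sign word. Both properties persist under small perturbations, so the game can be made generic.
\end{proof}

\begin{corollary}\label{cor:count}
For $2\leq m\leq n$, nondegenerate $(2\times n)$-games have exactly
\[
\tau(m)=\frac{1}{4(m+1)}\sum_{\substack{e\mid m+1\\ e\text{ odd}}}\varphi(e)\,2^{(m+1)/e}+2^{\lfloor m/2\rfloor-1}-1
\]
combinatorial types of dimension $2m-1$. The only other type is the point, and all types occur for generic games. The total number of types is $1+\sum_{m=2}^n\tau(m)=(1+o(1))\,2^n/n$.
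\end{corollary}

\begin{proof}
We apply Burnside's lemma to the dihedral group of order $2L$, acting on the words of length $L=m+1$ with an odd number of black beads. For $e\mid L$ there are $\varphi(e)$ rotations of order $e$. Each of them fixes $2^{L/e-1}$ of these words if $e$ is odd, and none if $e$ is even. If $L$ is odd, every reflection fixes $2^{(L-1)/2}$ words. If $L$ is even, half of the reflections fix $2^{L/2}$ words and the others fix none. In both cases the reflections contribute $L\,2^{\lfloor m/2\rfloor}$ in total. Dividing by $2L$ and removing the bracelet with a single black bead gives $\tau(m)$. The point occurs for every generic game with all $a_k>0$. The asymptotic formula follows from $\tau(m)=2^{m-1}/(m+1)+O(2^{m/2})$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|c|c|c|c|}
\hline
$n$ & 2&3&4&5&6&7&8&9&10\\
\hline\hline
Types of maximal dimension & 1&1&3&4&8&11&22&33&62\\
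All types & 2&3&6&10&18&29&51&84&146\\
\hline
\end{tabular}
\medskip
\caption{The exact number of combinatorial types of generic $(2\times n)$-games.}
\end{table}

\begin{example}[$(2\times3)$-games]
For $n=3$, the bracelets in Theorem \ref{thm:classification} are ${\bullet}{\bullet}{\bullet}$ and ${\bullet}{\bullet}{\bullet}{\circ}$. The first gives the bipyramid of Example \ref{ex:traffic}, and the second gives a $5$-dimensional polytope with $8$ facets. This recovers \cite[Theorem 5.9]{BHP22}.
\end{example}

\section{\texorpdfstring{Face Numbers of $(2\times n)$-Games}{Face Numbers of (2 x n)-Games}}\label{sec:faces}

In this section we read off the $f$-vector of $P_G$ from the bracelet. Number the black beads cyclically by $i\in\Z/\nu$, and let $r_i\geq1$ be the distance from the $i$th black bead to the next one. We use the alternating sums
\[
z_i=r_i-r_{i+1}+r_{i+2}-\dots+r_{i+\nu-1}.
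\]
Since $\nu$ is odd and $\sum_ir_i=L$, they satisfy
\begin{equation}\label{eq:z}
z_i+z_{i+1}=2r_i,\qquad \sum_iz_i=L .
\end{equation}

\begin{theorem}\label{thm:fvector}
Let $G$ be a nondegenerate $(2\times n)$-game with $m=L-1$ active strategies and $\nu\geq3$ Nash equilibria. The number of vertices of $P_G$ is
\[
f_0=\frac13\Big(L^3-\sum_{i=1}^\nu z_i^3\Big)-\nu L+\nu+L,
\]
and for $j\geq1$ the number of $j$-dimensional faces is
\begin{equation}\label{eq:fvector}
f_j=\binom{2L}{j+3}-\sum_{i=1}^\nu\left[\binom{L+z_i}{j+3}-\binom{L-z_i}{j+3}+\binom{L-z_i}{j+1}\right].
\end{equation}
\end{theorem}

\begin{proof}
Let $j\geq0$ and $s=j+3$. A line through the origin contains at most two vectors of the diagram, so every $s$-subset of $E$ has rank $2$. By Lemma \ref{lem:gale}, the $j$-faces correspond to the positively spanning $s$-subsets, together with the $\nu$ black pairs if $j=0$.

We count the $s$-subsets that do not span positively. Such a set generates a pointed two-dimensional cone or a half-plane. Hence there is a unique $k\in\Z/2L$ such that the set contains a vector at $u_k$ and lies in the closed half circle $H_k=\{u_k,u_{k+1},\dots,u_{k+L}\}$. Put
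\[
\chi_k=\frac{1+\eps_k}{2},\qquad c_k=\chi_k+1-\chi_{k+1},\qquad Z_k=\eps_{k+1}+\dots+\eps_{k+L}.
\]
Note that $Z_{k+1}=Z_k-2\eps_{k+1}$. The $L$ edges inside $H_k$ contribute $L+Z_k$ vectors to $H_k$, and the two adjacent edges contribute $\chi_k+\chi_{k+L+1}=c_k$ more. Exactly $\chi_k+\chi_{k+1}$ of these vectors lie at $u_k$. The number of the remaining ones is
\[
L+Z_k+1-2\chi_{k+1}=L+1+\min(Z_k,Z_{k+1}).
\]
We have $Z_k<Z_{k-1}$ if and only if $\chi_k=1$, and $Z_k<Z_{k+1}$ if and only if $\chi_{k+1}=0$. So $Z_k$ is smaller than exactly $c_k$ of its two neighbors, and the number of non-spanning $s$-subsets is
\begin{align*}
&\sum_{k\in\Z/2L}\left[\binom{L+Z_k+c_k}{s}-\binom{L+1+\min(Z_k,Z_{k+1})}{s}\right]\\
&\qquad=\sum_{k\in\Z/2L}\left[\binom{L+Z_k+c_k}{s}-c_k\binom{L+Z_k+1}{s}\right].
\end{align*}
If $k$ modulo $L$ is white, then $c_k=1$ and the summand vanishes. The $i$th black bead corresponds to two indices $k$. The one with $\eps_{k+1}=+1$ has $c_k=0$ and $Z_k=z_i$, and the other has $c_k=2$ and $Z_k=-z_i$. Together they contribute
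\[
\binom{L+z_i}{s}+\binom{L-z_i+2}{s}-2\binom{L-z_i+1}{s}=\binom{L+z_i}{s}-\binom{L-z_i}{s}+\binom{L-z_i}{s-2}.
\]
This proves \eqref{eq:fvector}, and shows that $f_0$ is obtained by adding $\nu$ to its right-hand side at $j=0$. The stated expression for $f_0$ now follows from \eqref{eq:z} and the identity $\binom{L+z}{3}-\binom{L-z}{3}=\frac13z^3+(L^2-2L+\frac23)z$.
\end{proof}

\begin{example}[$f$-vectors for $n\leq4$]
The types of dimensions $3$, $5$ and $7$ are as follows. The second row agrees with the $f$-vector computed in \cite{BHP22}.
\[
\begin{array}{|l|l|l|}
\hline
(r_i) & (z_i) & (f_0,f_1,\dots,f_{2m-2})\\
\hline\hline
(1,1,1) & (1,1,1) & (5,9,6)\\
(2,1,1) & (2,2,0) & (11,32,40,25,8)\\
(3,1,1) & (3,3,-1) & (17,67,126,140,98,42,10)\\
(2,2,1) & (1,3,1) & (25,99,176,178,112,44,10)\\
(1,1,1,1,1) & (1,1,1,1,1) & (25,110,202,200,120,45,10)\\
\hline
\end{array}
\]
\end{example}

\begin{corollary}\label{cor:vertices}
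Let $2\leq m\leq n$ and $L=m+1$. Among the polytopes of dimension $2m-1$ of nondegenerate $(2\times n)$-games, the smallest number of vertices is $6m-7$, and the largest is
\[
\tfrac13L^3-\left(\tfrac32\right)^{2/3}L^{5/3}+O(L).
\]
\end{corollary}

\begin{proof}
Fix three black positions. Their six elements contain five positive circuits. For each of the other $2L-6$ elements and each two of the three positions, there is one alternating triple consisting of this element and elements at these two positions. Hence $f_0\geq5+3(2L-6)=6m-7$. The distances $(L-2,1,1)$ give $(z_i)=(L-2,L-2,4-L)$, and equality holds by Theorem \ref{thm:fvector}.

For the upper bound, \eqref{eq:z} gives $z_i^3+z_{i+1}^3=2r_i^3+6r_i(z_i-r_i)^2\geq2r_i^3$. Therefore $\sum_iz_i^3\geq\sum_ir_i^3\geq L^3/\nu^2$, and
\[
f_0\leq\frac{L^3}{3}-\Big(\frac{L^3}{3\nu^2}+\nu L\Big)+2L .
\]
As a function of a real variable $\nu>0$, the bracket has its minimum $(3/2)^{2/3}L^{5/3}$ at $\nu_0=(2L^2/3)^{1/3}$.

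To attain this bound for large $L$, choose an odd $\nu$ with $|\nu-\nu_0|\leq1$. This changes the bracket by $O(L)$. Since $\nu$ is odd, there are integers $z_1,\dots,z_\nu\equiv L\pmod2$ with sum $L$ that differ from each other by at most $2$. They are positive for large $L$. The numbers $r_i=(z_i+z_{i+1})/2$ are then the distances of a bracelet with $L$ beads and alternating sums $z_i$. Since the differences $z_i-L/\nu$ are bounded and sum to zero, we have $\sum_iz_i^3=L^3/\nu^2+O(L)$, as required.
\end{proof}

\section{Combinatorial Types of Larger Games}\label{sec:larger}

We now fix $d_1,\dots,d_h\geq2$ with $(d_1,\dots,d_h)\neq(2)$, and return to the notation of Section \ref{sec:cone}. Let $q=|\Omega|$. All implicit constants may depend on $d_1,\dots,d_h$. We first construct many polytopes from vectors in $\R^4$, and then realize them as faces of correlated equilibrium polytopes with few facets.

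Let $v(t,y)=(1,t,y,ty)$. We call a family $g=(g_1,\dots,g_M)$ with $M\geq4$ \emph{admissible} if any four of its vectors are linearly independent, and $g_j=\sigma_jv(t_j,y_j)$ with $\sigma_j=\pm1$ and distinct $t_j>0$. The \emph{chirotope} of a sequence of vectors in $\R^4$ is the list of signs of its $(4\times4)$-determinants. If none of these vanishes, then by Cramer's rule the chirotope determines the signs in the linear dependency among any five of the vectors. Conversely, these signs determine the chirotope up to a global sign.

The next proof adds one point at a time, as in \cite{GP86,Alo86}, and then applies a perturbed Lawrence construction \cite[Section 6.6]{Zie95}.

\begin{lemma}\label{lem:many}
The polytopes $Q(g)$, where $g$ ranges over the admissible families of $2N$ vectors, have at least $N^N2^{-O(N)}$ combinatorial types.
\end{lemma}

\begin{proof}
Let $N\geq5$. We build sequences $v_i=v(t_i,y_i)$, $i\in[N]$, with distinct $t_i>0$ and distinct $y_i$, in which any four vectors are independent. We start with the independent vectors $v(1,1),v(2,2),v(3,3)$.

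Suppose that $v_1,\dots,v_i$ have been chosen. Their triples span $\binom i3$ distinct hyperplanes. Evaluated at $v(t,y)$, the equation of such a hyperplane has the form $\gamma(t)+\delta(t)y=0$ with affine functions $\gamma,\delta$. These two functions are linearly independent. Otherwise the left-hand side would be a product of a nonzero affine function of $t$ and a nonzero affine function of $y$, and could not vanish at three points with distinct $t$ and distinct $y$. Hence $-\gamma/\delta$ is a nonconstant M\"obius transformation, and it determines the hyperplane. For all but finitely many $t$, the $\binom i3$ values $-\gamma(t)/\delta(t)$ are therefore finite and distinct. Choose such a new value $t_{i+1}>0$. The $\binom i3$ values cut $\R$ into $\binom i3+1$ open intervals, and choosing a new value $y_{i+1}$ in different intervals gives different chirotopes. In this way we obtain at least
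\[
\prod_{i=3}^{N-1}\binom i3=N^{3N}2^{-O(N)}
\]
chirotopes.

For each of these sequences, let $g=(v_1,\dots,v_N,-v_1',\dots,-v_N')$, where $v_i'=v(t_i',y_i')$ is close to $v_i$. No open piece of the surface $v(t,y)$ lies in a linear hyperplane, so we can choose the $v_i'$ successively to make $g$ admissible. We choose them so close that replacing any of the $v_i$ by $v_i'$ preserves the chirotope of $(v_1,\dots,v_N)$. Let $J^+,J^-\subseteq[N]$ be disjoint with $|J^+|+|J^-|=5$. Then $\{v_i\mid i\in J^+\}\cup\{-v_i'\mid i\in J^-\}$ is a positive circuit if and only if the $v_i$ with $i\in J^+\cup J^-$ have a dependency that is positive on $J^+$ and negative on $J^-$. So the positive circuits of $g$ determine the chirotope of $(v_1,\dots,v_N)$ up to sign. We thus have at least $N^{3N}2^{-O(N)}$ different systems of positive circuits on the index set $[2N]$.

It remains to forget the labels. Each such $g$ has a positive circuit, and every positive circuit has five elements and positively spans $\R^4$. By Lemma \ref{lem:gale}, the nonempty supports are exactly the supersets of positive circuits. Hence each face $\{x_j=0\}$ of $Q(g)$ is a facet or empty, and there are at most $2N$ facets. The positive circuits are the supports of the vertices, so they are determined by the face lattice together with the map $j\mapsto\{x_j=0\}$. A single combinatorial type therefore accounts for at most $(2N+1)^{2N}=N^{2N}2^{O(N)}$ systems of positive circuits.
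\end{proof}

\begin{lemma}\label{lem:face}
Let $g$ be an admissible family of $M$ vectors and let $n\geq M+q$. There is a nonempty open set of $(d_1\times\dots\times d_h\times n)$-games $G$ for which $P_G$ has maximal dimension, has at most $3qn+R$ facets, and has a face of the same combinatorial type as $Q(g)$.
\end{lemma}

\begin{proof}
We construct one game and check the three properties for all games sufficiently close to it. If $h=1$, let $\omega'=1$ and $\omega''=2$. If $h\geq2$, let $\omega'=(1,1,1,\dots,1)$ and $\omega''=(2,2,1,\dots,1)$. Write $\Omega^\circ=\Omega\setminus\{\omega',\omega''\}$, let $e_\omega$ be the unit vectors of $\R^\Omega$, and set $e(t)=e_{\omega'}+te_{\omega''}$.

\smallskip\noindent\emph{The last player.}
Order $g$ so that $t_1<\dots<t_M$, and extend this sequence to $0<t_0<t_1<\dots<t_{n-q}$. We name the $n$ strategies of the last player by the numbers $0,1,\dots,n-q+1$ and the elements $\omega\in\Omega^\circ$, and define their payoffs by
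\[
\langle b_j,w\rangle=\sum_{0\leq i<j}(w_{\omega''}-t_iw_{\omega'}),\qquad \langle b_\omega,w\rangle=w_\omega-w_{\omega'}-w_{\omega''}.
\]
Every unit vector $e_\omega$ has a unique best response $j(\omega)$, namely $j(\omega')=0$, $j(\omega'')=n-q+1$, and $j(\omega)=\omega$ for $\omega\in\Omega^\circ$. Each remaining strategy $j\in[n-q]$ is the unique best response to $e(t)$ for $t_{j-1}<t<t_j$. Hence all best response cones are full-dimensional, also in nearby games.

For $j\in[M]$, the best responses to $e(t_j)$ are $j$ and $j+1$. In a nearby game, these two strategies are tied at $e(\tilde t_j)$ for a unique $\tilde t_j$ close to $t_j$, and they are still the best responses there. The vector $e(\tilde t_j)$ spans an extreme ray of $K_j$, which is cut out by $\langle b_j-b_{j+1},w\rangle=0$ and $w_\omega=0$ for $\omega\in\Omega^\circ$.

\smallskip\noindent\emph{The number of facets.}
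Let $j,l$ be numbered strategies with $|j-l|\geq2$, and let $0\neq w\in K_j$. Then $(w_{\omega'},w_{\omega''})\neq0$, since otherwise some $\omega\in\Omega^\circ$ would be a better response than $j$. As the $t_i$ are positive and strictly increasing, the best numbered responses to $w$ are one strategy or two consecutive ones. So $\langle b_j-b_l,w\rangle>0$ on $K_j\setminus\{0\}$. By compactness of the probability simplex, this also holds in nearby games, and all these inequalities are redundant. The remaining constraints of $C_G$ are $qn$ nonnegativity constraints, at most $2n$ constraints between consecutive numbered strategies, at most $2(q-2)n$ constraints involving a strategy in $\Omega^\circ$, and the $R$ constraints of the other players. Their number is at most $3qn+R$.

\smallskip\noindent\emph{The dimension.}
For $\omega\in\Omega$, when the last player plays $j(\omega)$, let each player $i\leq h$ receive $1$ for playing $\omega_i$ and $0$ otherwise. The entry $(i,\alpha,\beta)$ of $\Lambda_{j(\omega)}e_\omega$ is then $1$ if $\alpha=\omega_i$, and $0$ otherwise. Let $p$ have the slices $p_{j(\omega)}=e_\omega$, with all other slices zero. Then $p\in\prod_jK_j$, and every entry of $\sum_j\Lambda_jp_j$ is positive. Both facts persist in nearby games. Since $\prod_jK_j$ is full-dimensional, so is $C_G$.

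\smallskip\noindent\emph{The face.}
We next define the payoffs of the first $h$ players when the last player plays $j\in[M]$, and we distinguish four of their constraints.
\begin{itemize}
\item If $h=1$, then $d_1\geq3$. The strategies $1,2,3$ of the first player pay $0,-\sigma_j,-\sigma_jy_j$, and all further strategies pay $-2$. The entries of $\Lambda_je(t_j)$ with indices $(1,1,2)$, $(1,2,1)$, $(1,1,3)$, $(1,2,3)$ are $\sigma_j(1,\,-t_j,\,y_j,\,t_jy_j-t_j)$.
\item If $h\geq2$, all of the first $h$ players receive $0$ at $\omega'$ and $\omega''$. At both $(1,2,1,\dots,1)$ and $(2,1,1,\dots,1)$, player $1$ receives $-\sigma_j$ and player $2$ receives $-\sigma_jy_j$. All other payoffs are $-1$. The entries of $\Lambda_je(t_j)$ with indices $(1,1,2)$, $(1,2,1)$, $(2,1,2)$, $(2,2,1)$ are $\sigma_j(1,\,t_j,\,y_j,\,t_jy_j)$.
\end{itemize}
Their payoffs against the strategies $M<j\leq n-q$ are arbitrary.

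In both cases the four distinguished entries form the vector $Tg_j$, for an invertible matrix $T$ that does not depend on $j$. In a nearby game, the same entries of $\Lambda_je(\tilde t_j)$ form a vector $T\tilde g_j$ with $\tilde g_j$ close to $g_j$. Any other entry $(i,\alpha,\beta)$ of $\Lambda_je(\tilde t_j)$ is positive if $\alpha\in\{\omega_i',\omega_i''\}$, because it is positive in the unperturbed game. If $\alpha\notin\{\omega_i',\omega_i''\}$, the entry is zero regardless of the payoffs.

Now consider the face of $\prod_jK_j$ on which $p_j=x_je(\tilde t_j)$ with $x_j\geq0$ for $j\in[M]$, and all other slices vanish. On this face, the undistinguished constraints hold automatically. Requiring equality in the four distinguished ones therefore gives a face of $C_G$ that is linearly isomorphic to $C(\tilde g)$. Since any four vectors of $g$ are independent, $\tilde g$ has the same chirotope as $g$, and hence the same positive circuits. By Lemma \ref{lem:gale}, the corresponding face of $P_G$ has the combinatorial type of $Q(g)$.
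\end{proof}

For the upper bound we use two standard results. First, the signs of the maximal minors of a real matrix $A$ of full column rank determine the set of sign vectors of the products $Ax$ \cite[Chapter 3]{BLSWZ99}. Second, $\mu$ real polynomials of degree at most $D$ in $V$ variables, where $\mu\geq V\geq2$, have at most $(50D\mu/V)^V$ sign patterns \cite[Theorem 6.2.1]{Mat02}.

\begin{theorem}\label{thm:larger}
Fix $h\geq1$ and $d_1,\dots,d_h\geq2$ with $(d_1,\dots,d_h)\neq(2)$, and let $n\to\infty$. The $(d_1\times\dots\times d_h\times n)$-games have at most $n^{O(n)}$ combinatorial types. Every dense set of such games, and in particular the set of generic games, has at least $n^{n/2}2^{-O(n)}$ combinatorial types of maximal dimension.
\end{theorem}

\begin{proof}
For the lower bound, let $N=\lfloor(n-q)/2\rfloor$. By Lemma \ref{lem:face}, each type from Lemma \ref{lem:many} is the type of a face of some $P_G$, where $G$ lies in the dense set and $P_G$ has maximal dimension and at most $3qn+R$ facets. Such a polytope has at most $2^{3qn+R}$ faces. So these polytopes have at least $N^N2^{-O(N)}2^{-3qn-R}=n^{n/2}2^{-O(n)}$ types.

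For the upper bound, we first show that a generator $p$ of an extreme ray of $C_G$ has at most $R+1$ nonzero slices. Otherwise, the linear dependencies $\sum_j\lambda_j\Lambda_jp_j=0$, taken over the nonzero slices, form a space of dimension at least $2$. This space contains a nonconstant vector $\lambda$. For small $\eta>0$, the two points with slices $(1\pm\eta\lambda_j)p_j$ lie in $C_G$, are not multiples of $p$, and have midpoint $p$. This is a contradiction.

The face lattice of $C_G$ is determined by the sign vectors of $A_Gp$ for $p\in C_G$. These vectors are nonnegative, so the sign vector of a sum of points is the entrywise maximum of their sign vectors. It therefore suffices to know them for the points with at most $R+1$ nonzero slices. For $J\subseteq[n]$ with $1\leq|J|\leq R+1$, let $A_J$ consist of the columns of $A_G$ that belong to the slices in $J$. This matrix has full column rank because of the nonnegativity constraints. By the first result above, the signs of the maximal minors of all matrices $A_J$ determine the combinatorial type of $P_G$. Each $A_J$ has $O(n^2)$ rows and at most $q(R+1)$ columns. So there are $n^{O(1)}$ such minors, and they are polynomials of bounded degree in the $(h+1)qn$ payoffs. By the second result, they have at most $n^{O(n)}$ sign patterns.
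\end{proof}

Theorem \ref{thm:larger} applies in particular to $(3\times n)$-games and to $(2\times2\times n)$-games. It determines the logarithm of the number of types up to a constant factor. We do not know the value of this constant for either family.

\begin{thebibliography}{BLSWZ99}

\bibitem[Alo86]{Alo86}
N.~Alon.
\newblock The number of polytopes, configurations and real matroids.
\newblock \emph{Mathematika}, 33:62--71, 1986.

\bibitem[Aum74]{Aum74}
R.~J. Aumann.
\newblock Subjectivity and correlation in randomized strategies.
\newblock \emph{J. Math. Econom.}, 1:67--96, 1974.

\bibitem[BHP22]{BHP22}
M.-C. Brandenburg, B.~Hollering, and I.~Portakal.
\newblock Combinatorics of correlated equilibria.
\newblock arXiv:2209.13938, 2022.

\bibitem[BLSWZ99]{BLSWZ99}
A.~Bj\"orner, M.~Las~Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler.
\newblock \emph{Oriented Matroids}.
\newblock Cambridge University Press, second edition, 1999.

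\bibitem[CA03]{CA03}
A.~Calv\'o-Armengol.
\newblock The set of correlated equilibria of $2\times2$ games.
\newblock Working paper, 2003.

\bibitem[Cri92]{Cri92}
M.~W. Cripps.
\newblock Extreme correlated and Nash equilibria in two-person games.
\newblock Manuscript, University of Warwick, 1992.

\bibitem[DHP26]{DHP26}
J.~Draisma, L.~Hoyer, and I.~Portakal.
\newblock On the dimensions of correlated equilibrium polytopes of generic games.
\newblock arXiv:2608.04924, 2026.

\bibitem[ER96]{ER96}
F.~S. Evangelista and T.~E.~S. Raghavan.
\newblock A note on correlated equilibrium.
\newblock \emph{Internat. J. Game Theory}, 25:35--41, 1996.

\bibitem[Fus06]{Fus06}
\'E.~Fusy.
\newblock Counting $d$-polytopes with $d+3$ vertices.
\newblock \emph{Electron. J. Combin.}, 13(1):R23, 2006.

\bibitem[GP86]{GP86}
J.~E. Goodman and R.~Pollack.
\newblock Upper bounds for configurations and polytopes in $\R^d$.
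\newblock \emph{Discrete Comput. Geom.}, 1:219--227, 1986.

\bibitem[Gr\"u03]{Gru03}
B.~Gr\"unbaum.
\newblock \emph{Convex Polytopes}.
\newblock Springer, second edition, 2003.

\bibitem[Mat02]{Mat02}
J.~Matou\v{s}ek.
\newblock \emph{Lectures on Discrete Geometry}.
\newblock Springer, 2002.

\bibitem[Nas50]{Nas50}
J.~F. Nash.
\newblock Equilibrium points in $n$-person games.
\newblock \emph{Proc. Natl. Acad. Sci. USA}, 36:48--49, 1950.

\bibitem[vS02]{vS02}
B.~von Stengel.
\newblock Computing equilibria for two-person games.
\newblock In \emph{Handbook of Game Theory with Economic Applications}, volume~3, pages 1723--1759. North-Holland, 2002.

\bibitem[Zie95]{Zie95}
G.~M. Ziegler.
\newblock \emph{Lectures on Polytopes}.
\newblock Springer, 1995.

\end{thebibliography}

\end{document}
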